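# EXACT SOLUTION OF BLOCK TRIDIAGONAL MINKOWSKI COMPLEMENTARITY PROBLEMS AT NEARLY THE COST OF BLOCK ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new pivot selection rule for the linear complementarity problem with a Minkowski matrix of order $N$, not necessarily symmetric. Cost is counted in exact arithmetic operations and comparisons. If the matrix is block tridiagonal with blocks of order at most $n$, the resulting deterministic algorithm finds the exact solution in $O(N(n^2+\log N)\log^2N)$ operations. Up to logarithmic factors, this is the cost of one block elimination. With randomization and fast matrix multiplication, the expected cost is $O(N^{1.89})$ for five-point and nine-point matrices on rectangular grids, and $O(N^{2.41})$ for arbitrary Minkowski matrices. None of these bounds depends on the numerical values of the data.

## SECTION 1

## BACKGROUND

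### 1.1. The Problem and the Results.

Cottle, Golub and Sacher [11] examined whether the direct methods for tridiagonal complementarity problems carry over to block tridiagonal ones. They found the natural extensions too demanding in storage and turned to an iterative method. The present paper returns to the direct approach.

The linear complementarity problem $(q,M)$ asks for $z\in R^N$, $N\ge2$, with

$$w=q+Mz\ge0,\qquad z\ge0,\qquad z^Tw=0 .$$

Throughout, $M=(m_{ij})$ is a *Minkowski matrix*: its off-diagonal entries are nonpositive and its principal minors are positive. The solution then exists and is unique. Discretized obstacle and journal bearing problems have this form, and so does discounted optimal stopping of a finite Markov chain.

We call $M$ a *grid matrix* if its indices are the points of an $m\times n$ rectangular grid, $n\le m$, and $m_{ij}=0$ whenever the points $i$ and $j$ differ by more than one in some coordinate. An *operation* is an exact addition, subtraction, multiplication, division or comparison, as in the usual count for Gaussian elimination. Bookkeeping steps and random choices are also charged one unit each.

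We prove that the exact solution can be found within the following bounds, for every $q$.

(i) If $M$ is block tridiagonal with $m$ diagonal blocks of order at most $n$, then $O(N(n^2+\log N)\log^2N)$ operations and $O(mn^2)$ storage locations suffice. For a grid matrix the storage falls to $O(N\log 2n)$.

(ii) The same operation bound holds if the graph of $M$ has treewidth at most $n$ and a balanced decomposition is supplied.

(iii) For a grid matrix, an expected $O(N^{1.89})$ operations suffice.

(iv) For an arbitrary Minkowski matrix, an expected $O(N^{2.41})$ operations suffice.

The algorithm behind (i) and (ii) is deterministic. Results (iii) and (iv) use fast matrix multiplication and random choices, which affect the running time but never the answer. No assumption is made about symmetry, conditioning, degeneracy or the signs in $q$.

### 1.2. Drawbacks of the Known Direct Methods.

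Chandrasekaran's method [6] repeatedly makes basic the variables $z_j$ whose slacks $w_j$ are negative. No variable ever leaves the basis, so there are at most $N$ pivots and the cost is $O(N^3)$. Pang and Han [22] obtain a cubic bound for a wider class of quadratic programs. Delayed updating with fast matrix multiplication lowers the exponent to about $2.53$. Gast, Gaujal and Khun [17] carry this out for the closely related computation of Gittins and Whittle indices.

For a tridiagonal matrix, a pivot changes at most two of the remaining slacks, and efficient special methods exist [12], [13]. This locality is lost as soon as the blocks have order two. For the five-point Laplacian on an $m\times2$ grid with one long row basic, each further pivot changes *every* remaining slack.

The pivots themselves can be made cheap by updating a suitable factorization. The difficulty is to find the next negative slack. A method that scans all the slacks after each step takes at least order $N^2$ operations in the worst case, since the variables may have to enter one at a time. Policy iteration [3] has the same defect, even when each linear system is solved by sparse elimination [1]. We know of no earlier subquadratic bound, independent of the data, for general block tridiagonal Minkowski problems of fixed block order $n\ge2$.

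### 1.3. Drawbacks of the Known Iterative Methods.

The modified block SOR method of [11] generally reaches the solution only in the limit. Much faster approximate methods are now available. Since $(q,M)$ is equivalent to a linear program, the algorithm of Dong, Lee and Ye [14] applies. For bounded treewidth its cost is nearly linear in $N$, multiplied by $\log(1/\epsilon)$ for accuracy $\epsilon$. Chen, Peng and Wang [8] obtain a nearly linear bound for graph Laplacians. For recent interior point methods see [20], [24].

These bounds involve the accuracy or the length of the data. The accuracy needed to identify the final basis is not bounded in terms of $N$. Even for small integer data and fixed bandwidth, the accuracy which Cramer's rule shows to be sufficient is $2^{-cN}$, and this restores a quadratic bound. A strongly polynomial method for general linear programs has recently been announced [25], but its polynomial has very high degree.

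## SECTION 2

## A PIVOTING ALGORITHM FOR MINKOWSKI PROBLEMS

### 2.1. Introduction.

Our algorithm is Chandrasekaran's method with a new rule for deciding which slacks to inspect. It keeps a reference value for each slack and inspects those which differ most from their reference values. In this section we show that there are only $O(N\log N)$ inspections in the whole run. Sections 3 and 4 show how to locate the slacks to be inspected without computing all the others.

Some ingredients are borrowed. Lemma 1 is the conservation of mass familiar from the divisible sandpile [19]. The principle that a variable should be charged for only logarithmically many scales comes from Orlin's minimum cost flow algorithm [21]. Locating large changes by descending a tree of norms is a device used in interior point methods [14]. What is new here is the rule of Section 2.4 and its bound independent of the data.

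We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $a^\pm=\max(\pm a,0)$. The symbol $\tilde O$ suppresses powers of $\log N$.

### 2.2. Principal Pivots and a Conservation Law.

Every principal submatrix of $M$ has a nonnegative inverse [16]. In particular, the solution $c$ of $M^Tc=e$ is positive. Multiplying row $i$ of $M$ and of $q$ by $c_i$ preserves the solution $z$, the sparsity pattern and the Minkowski property. At the price of one linear system, we may therefore assume that

$$e^TM\ge0. \tag{1}$$

For an index set $S$, the *basic solution* is defined by $z_S=-M_{SS}^{-1}q_S$, $z_j=0$ for $j\notin S$, and $w=q+Mz$. Thus $w_S=0$. Its *infeasibility* is

$$E=\sum_j w_j^- .$$

A *pivot* adds to $S$ an index $j$ with $w_j<0$.

**Lemma 1.** *Assume (1), and let primes denote the values after any sequence of pivots. Then $z'\ge z$, and $w_i'\le w_i$ for $i\notin S'$. No $w_i^+$ increases, and*

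$$\sum_i\big(w_i^+-(w_i')^+\big)\le E-E'. \tag{2}$$

*In particular, $E'\le E$, and $w_i>E$ implies $w_i'>0$.*

*Proof.* It is enough to prove the monotonicity statements and (2) for a single pivot, on $j$. The vector $z'-z$ vanishes outside $S'$. Moreover $M_{S'S'}(z'-z)_{S'}$ has just one nonzero entry, namely $-w_j>0$. Hence $z'\ge z$.

Since the off-diagonal entries of $M$ are nonpositive, $w_i'\le w_i$ for $i\notin S'$. For $i\in S'$, both $w_i^+$ and $(w_i')^+$ are zero. Finally, (1) gives $e^Tw'\ge e^Tw$, which is (2). ∎

### 2.3. The Leading Set of a Vector.

Let $y\ne0$. List its indices in order of decreasing $|y_j|$, with the smaller index first in a tie. Let $u_1\ge u_2\ge\cdots$ be the corresponding absolute values, and put $T_i=\sum_{l>i}u_l^2$. Let $k$ be the least $i\ge1$ for which

$$T_i\le2i\,u_i^2. \tag{3}$$

The last nonzero entry satisfies (3), so $k$ exists and $u_k>0$. We call the first $k$ indices the *leading set* of $y$, and $\Delta=u_k$ its *level*.

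Inequality (3) will make the leading set cheap to find. The minimality of $k$ prevents a few members of a large leading set from dominating it.

**Lemma 2.** *We have $\|y\|^2\le5k^{3/2}\Delta^2$, and*

$$u_1+\cdots+u_p\le5\,p^{1/4}k^{3/4}\Delta\qquad(0\le p\le k). \tag{4}$$

*Proof.* For $1\le i<k$, the failure of (3) gives

$$T_{i-1}\le\Big(1+\frac1{2i}\Big)T_i\le\Big(\frac{2i+1}{2i-1}\Big)^{1/2}T_i,\qquad u_i^2\le\frac{T_{i-1}}{2i+1}.$$

Also $T_{k-1}\le(2k+1)\Delta^2$. Therefore

$$T_{i-1}\le(2k+1)(2k/i)^{1/2}\Delta^2\qquad(1\le i\le k).$$

The case $i=1$ gives the first assertion. It also follows that $u_i\le2^{1/4}(k/i)^{3/4}\Delta$ for $i<k$, and this is trivially true for $i=k$. Now use $\sum_{i\le p}i^{-3/4}\le4p^{1/4}$. ∎

### 2.4. Algorithm A: Principal Pivoting with Selective Inspection.

The algorithm maintains the set $S$, a set $L$ of *live* indices disjoint from $S$, and a reference value $r_j\ge0$ for each $j\in L$. These determine the vector

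$$y_j=w_j-r_j\quad(j\in L),\qquad y_j=0\quad(j\notin L).$$

The vectors $z$, $w$ and $y$ will be held only implicitly.

**Algorithm A.**

*Step 0.* Scale the rows so that (1) holds. Set $S=\emptyset$, $L=\{1,\dots,N\}$ and $r=0$.

*Step 1.* If $y=0$, stop and return the basic solution. Otherwise find the leading set $J$ of $y$ and its level $\Delta$. Note the values of $\|y\|^2$ and of $w_j$ for $j\in J$.

*Step 2.* Using the noted values, *inspect* each $j\in J$ by carrying out the first of the following which applies.

- (a) If $w_j<0$, move $j$ from $L$ to $S$.
- (b) If $w_j^2>N\|y\|^2$, delete $j$ from $L$.
- (c) If $w_j\ge\Delta$, set $r_j=w_j$.
- (d) Otherwise set $r_j=0$.

*Step 3.* Return to Step 1.

One pass through Steps 1–3 is a *round*.

Case (d) deliberately discards information. Many slacks may shrink together, pivot after pivot, without changing sign. If their latest values were always recorded, each shrinkage would appear as a change to be investigated. When they are measured from zero, the shrinkage instead makes the corresponding entries of $y$ smaller.

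**Proposition 1.** *Every step of type (a) is a pivot. At the start of each round,*

$$w_j^-\le|y_j|\quad\text{for all } j. \tag{5}$$

*If the algorithm stops, it returns the solution of $(q,M)$. These statements remain true if $J$ is replaced by any subset of $L$.*

*Proof.* By Lemma 1, a slack which is negative at the start of a round stays negative until its own index enters $S$. This proves the first statement.

We show by induction that indices deleted in (b) keep positive slacks forever. If this is so for all earlier deletions, then every negative slack is live, and (5) follows from $r\ge0$. Hence $E\le\sqrt N\|y\|$. An index deleted in the present round therefore has $w_j>E$, and Lemma 1 completes the induction.

When $y=0$, (5) gives $w\ge0$. Lemma 1 gives $z\ge0$, and $z^Tw=0$ holds for every basic solution. ∎

### 2.5. Finiteness of Algorithm A and the Number of Inspections.

**Theorem 1.** *For every Minkowski matrix $M$ and every $q$, Algorithm A stops after at most $N$ pivots and $O(N\log N)$ inspections. The implied constant is absolute.*

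*Proof.* Consider any finite initial sequence of rounds, and let $K$ be the number of inspections in it. It suffices to bound $K$, because each round contains at least one inspection. Write $w_j(s)$ and $E_s$ for the values at the start of round $s$. Let $J_s$, $k_s$ and $\Delta_s$ be the leading set of that round, its size and its level.

*Part 1. The inspections of one index.* Fix $j$. At most one of its inspections is of type (a) or (b). Let the others, if any, occur in rounds $s_1<\cdots<s_p$. Put

$$a_i=\frac{w_j(s_i)}{\Delta_{s_i}}\ge0,\qquad\phi_i=\ln(1+a_i).$$

Since (b) did not apply, Lemma 2 gives $a_i\le\sqrt5\,N^{5/4}$. Hence $0\le\phi_i\le2\ln2N$.

Suppose that $i<p$ and that inspection $i$ is of type (c). In round $s_{i+1}$ the reference value is $w_j(s_i)$. Since $j$ belongs to the leading set of that round,

$$D:=w_j(s_i)-w_j(s_{i+1})\ge\Delta_{s_{i+1}} .$$

Set $b_i=D/\Delta_{s_i}$. As $a_i\ge1$,

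$$1+a_i\le2a_i=2b_i\Big(1+\frac{w_j(s_{i+1})}{D}\Big)\le2b_i(1+a_{i+1}).$$

Consequently

$$\phi_i-\phi_{i+1}\le\ln(2b_i)\le2b_i-1. \tag{6}$$

If instead inspection $i<p$ is of type (d), then $a_i<1$, and so

$$\phi_i-\phi_{i+1}\le\ln2. \tag{7}$$

Type (d) cannot occur when $r_j=0$, for then $|w_j|=|y_j|\ge\Delta$. Thus each inspection of $j$ of type (d) directly follows one of type (c).

Let $\nu_j$ be the number of inspections $i<p$ of type (c). The index $j$ is inspected at most $2\nu_j+2$ times. Adding (6) and (7) over $i<p$ gives

$$(1-\ln2)\,\nu_j\le2\ln2N+2\sum_ib_i .$$

Let $\Sigma$ be the sum of all the numbers $b_i$ over all indices $j$. Since $1-\ln2>1/4$,

$$K\le2N+16N\ln2N+16\,\Sigma. \tag{8}$$

*Part 2. The sum $\Sigma$.* Call the first round a *milestone*. Call a later round a milestone if its level is at most half the level of the preceding milestone. Let $t(s)$ be the last milestone not later than $s$. Then $\Delta_{s'}>\Delta_{t(s)}/2$ for all $s'\le s$.

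Both slacks in the definition of $D$ are nonnegative. Therefore

$$b_i\le2\sum_{s_i\le s<s_{i+1}}\frac{w_j(s)^+-w_j(s+1)^+}{\Delta_{t(s)}} .$$

For a fixed $j$ these ranges of $s$ are disjoint, and the numerators are nonnegative for every $s$. Summing over $j$ and applying (2), we obtain

$$\Sigma\le2\sum_s\frac{E_s-E_{s+1}}{\Delta_{t(s)}}\le2\sum_{t\text{ a milestone}}\frac{E_t}{\Delta_t}. \tag{9}$$

*Part 3. The infeasibility at the milestones.* We divide the nonzero terms $w_j(t)^-/\Delta_t$ in the last sum into two classes.

First take those with $j\notin J_t$. Fix $j$, and let $t^*$ be the last milestone at which it contributes such a term. Until then $j\notin S$, so $w_j^-$ does not decrease. By (5),

$$w_j(t)^-\le w_j(t^*)^-\le\Delta_{t^*}\qquad(t\le t^*).$$

The levels of successive milestones fall by a factor of at least two. Hence $j$ contributes at most $2$, and the whole class contributes at most $2N$.

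Next take the terms with $j\in J_t$. Suppose there are $p_t$ of them at milestone $t$. By (5) and (4), they add up to at most $5p_t^{1/4}k_t^{3/4}$. All these indices enter $S$ in round $t$, so $\sum_tp_t\le N$. By Hölder's inequality, this class contributes at most $5N^{1/4}K^{3/4}$.

Combining these estimates with (8) and (9) gives

$$K\le66N+16N\ln2N+160\,N^{1/4}K^{3/4}.$$

If the last term exceeds $K/2$, then $K=O(N)$. Otherwise $K\le132N+32N\ln2N$. The bound on pivots holds because $S$ only grows. ∎

## SECTION 3

## APPLICATION—BLOCK TRIDIAGONAL AND GRID PROBLEMS

### 3.1. Dissections.

Call distinct indices $i$ and $j$ *adjacent* if $m_{ij}\neq0$ or $m_{ji}\ne0$. A *dissection* of $M$ is a rooted tree together with a partition of the indices into sets $C_t$, possibly empty, one for each node $t$. We require that

(i) the tree has $O(N)$ nodes, each with at most two children;

(ii) adjacent indices belong to nodes on a common path from the root.

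Let $I_t$ be the union of the sets $C_u$ over the subtree rooted at $t$. Let $B_t$ consist of the indices outside $I_t$ which are adjacent to $I_t$, together with an artificial index $0$. By (ii), $B_u\subseteq C_t\cup B_t$ for each child $u$ of $t$.

Put $\tau_t=|C_t|+|B_t|$. The *width* of the dissection is $\tau=\max\tau_t$. Its *height* $h$ is the largest number of nodes on a path from the root.

### 3.2. Sums of Squares as Schur Complements.

The state of Algorithm A is described by the linear system

$$\begin{aligned}
&x_0=1,\\
&w_j-\textstyle\sum_im_{ji}z_i-q_jx_0=0,\\
&w_j=0\ \ (j\in S),\qquad z_j=0\ \ (j\notin S),\\
&y_j-w_j+r_jx_0=0\ \ (j\in L),\qquad y_j=0\ \ (j\notin L).
\end{aligned}\tag{10}$$

We write it as $Ax=e_0$, where $e_0$ is the unit vector of the first equation. The index $0$ owns that equation and the unknown $x_0$. Each other index $j$ owns three equations and the unknowns $z_j,w_j,y_j$.

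Let $\Pi$ be the diagonal projection onto the $y$-coordinates, and put

$$H=\begin{pmatrix}\Pi&A^T\\A&0\end{pmatrix}.$$

This symmetric matrix acts on pairs $(x,\lambda)$, where $\lambda$ has one entry for each equation. A set of indices used as a subscript refers to all the coordinates which those indices own. The matrix $H$ couples two distinct indices only if they are adjacent or one of them is $0$.

For any $I\subseteq\{1,\dots,N\}$, the matrix $A_{II}$ is nonsingular. Indeed, its homogeneous system reduces to that of the principal submatrix of $M$ on $I\cap S$. Hence

$$H_{II}^{-1}=\begin{pmatrix}0&A_{II}^{-1}\\A_{II}^{-T}&-A_{II}^{-T}\Pi_{II}A_{II}^{-1}\end{pmatrix}. \tag{11}$$

The same formula holds for $H$ itself.

We apply multifrontal elimination [15] to $H$. At a node $t$, abbreviate $I_t,C_t,B_t$ to $I,C,B$, and define

$$U_t=-H_{BI}H_{II}^{-1}H_{IB},\qquad F_t=\begin{pmatrix}H_{CC}&H_{CB}\\H_{BC}&0\end{pmatrix}+\sum_{u\text{ a child of }t}U_u ,$$

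where each $U_u$ is padded with zeros. Write $F=F_t$.

The block $F_{CC}$ is the Schur complement left in $H_{II}$ when the children's sets $I_u$ are eliminated. It is therefore nonsingular. Eliminating $C$ as well gives

$$U_t=F_{BB}-F_{BC}F_{CC}^{-1}F_{CB}.$$

At each node we store $F_t$, $F_{CC}^{-1}$ and $U_t$. They occupy $O(\tau_t^2)$ locations and are formed from the children's data in $O((|C_t|+1)\tau_t^2)$ operations.

**Lemma 3.** *Let $x$ solve (10). From $x_{B_t}$ one can compute both $x_{C_t}$ and*

$$\eta_t=\sum_{j\in I_t}y_j^2$$

*in $O(\tau_t^2)$ operations.*

*Proof.* Let $\xi=(x_B,0)$. Then $H_{IB}\xi=(0,A_{IB}x_B)$, and (10) gives $x_I=-A_{II}^{-1}A_{IB}x_B$. By (11),

$$\xi^TU_t\,\xi=x_I^T\Pi_{II}x_I=\eta_t .$$

Also by (11), the $x$-part of $-H_{II}^{-1}H_{IB}\xi$ is $x_I$. Elimination of the children's sets shows that the restriction of $-H_{II}^{-1}H_{IB}\xi$ to $C$ is $-F_{CC}^{-1}F_{CB}\xi$. ∎

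### 3.3. The Cost of a Round.

**Lemma 4.** *After one inspection, the stored matrices can be updated in $O(h\tau^2)$ operations.*

*Proof.* An inspection of $j$ changes at most two rows of $A$. Both are owned by $j$, and they change only in columns owned by $j$ or $0$. Let $j\in C_t$. Only $t$ and its ancestors are affected, and $F=F_t$ becomes $F'=F+PQ^T$, where $P$ and $Q$ are known and have at most four columns.

Let $Z=\mathrm{Id}+Q_C^TF_{CC}^{-1}P_C$. This matrix is nonsingular, because its determinant is $\det F'_{CC}/\det F_{CC}$. The Woodbury identity gives

$$(F'_{CC})^{-1}=F_{CC}^{-1}-F_{CC}^{-1}P_CZ^{-1}Q_C^TF_{CC}^{-1},$$

$$U_t'=U_t+\big(P_B-F_{BC}F_{CC}^{-1}P_C\big)Z^{-1}\big(Q_B^T-Q_C^TF_{CC}^{-1}F_{CB}\big).$$

Both formulas take $O(\tau^2)$ operations. The second expresses the change in the parent's matrix $F$ as a product of the same kind, again with at most four columns. Repeat the computation up to the root. ∎

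**Lemma 5.** *A leading set of size $k$, with the values required in Step 1, can be found in $O(kh(\tau^2+\log N))$ operations.*

*Proof.* At the root $B_t=\{0\}$, so Lemma 3 yields $\|y\|^2$.

We use a priority queue with constant amortized insertion cost and logarithmic extraction cost. It holds nodes $t$ with key $\eta_t$ and indices $j$ with key $y_j^2$. In a tie, nodes precede indices, and smaller indices precede larger ones. Initially the queue holds the root.

Repeatedly extract an item of largest key. If it is a node $t$, *open* it: compute $x_{C_t}$ and the keys of its children by Lemma 3, and insert the children and the indices of $C_t$.

The key of a node is at least the key of every index in its subtree. Hence indices are extracted in the order of Section 2.3. Knowing $\|y\|^2$, we test (3) after each one and stop at the $k$th.

Every opened node has $\eta_t\ge\Delta^2$. At a given depth, the sets $I_t$ are disjoint, so at most $k$ of them meet the leading set. By (3), at most $T_k/\Delta^2\le2k$ of the others have $\eta_t\ge\Delta^2$. Thus at most $3kh$ nodes are opened, each at a cost of $O(\tau^2+\log N)$. ∎

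**Theorem 2.** *Let $M$ be a Minkowski matrix with a given dissection of width $\tau$ and height $h$. For every $q$, Algorithm A solves $(q,M)$ in*

$$O\big(N\,h\,(\tau^2+\log N)\log N\big)$$

*operations, using $O(\sum_t\tau_t^2)$ storage locations.*

*Proof.* The system $M^Tc=e$ in Step 0 is solved by elimination on the same tree. This takes $O(N\tau^2)$ operations, as does the initial factorization of $H$. So does the final computation of $z$ by Lemma 3.

By Lemmas 4 and 5, a round costs $O(h(\tau^2+\log N))$ operations for each inspection in it. Now apply Theorem 1. Apart from the matrices at the nodes, only $O(N)$ locations are needed. ∎

### 3.4. Block Tridiagonal Matrices and the Journal Bearing.

Suppose that $M$ is block tridiagonal, with $m$ diagonal blocks of order at most $n$. Assign the middle block to the root, and treat the two remaining runs of blocks recursively. This dissection has $m$ nodes, width at most $3n+1$, and height $O(\log2m)$.

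For a grid matrix we use George's nested dissection [18]. Begin with nominal side lengths $m$ and $n$. At each depth, halve the larger nominal side by removing a middle grid line from every nonempty rectangle. At depth $d$, the actual sides are at most the nominal sides, whose product is $N/2^d$.

Until the side of length $n$ is first cut, each rectangle is bordered by at most two lines of length $n$, and its other nominal side is at least $n/2$. After that, both nominal sides are at most $n$ and are within a factor of two of each other. In either case,

$$\tau_t=O\big(\min\{n,\sqrt{N/2^d}\}\big)\quad\text{at depth } d. \tag{12}$$

There are at most $2^d$ nodes at depth $d$, and none when $2^d>N$. Therefore $\sum_t\tau_t^2=O(N\log2n)$.

Finally, a graph of treewidth $n$ has a binary tree decomposition of width at most $3n+2$ and height $O(\log N)$ [2]. We call such a decomposition, with $O(N)$ nodes, *balanced*. Assigning each index to the highest bag which contains it gives a dissection of width $O(n)$.

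Theorem 2 now yields the following.

**Theorem 3.** *Let $M$ be a Minkowski matrix. For every $q$, the problem $(q,M)$ can be solved deterministically in $O(N(n^2+\log N)\log^2N)$ operations in each of the following cases.*

*(i) $M$ is block tridiagonal, with $m$ diagonal blocks of order at most $n$. The storage is $O(mn^2)$.*

*(ii) $M$ is a grid matrix on an $m\times n$ grid, $n\le m$. The storage is $O(N\log2n)$.*

*(iii) The graph of $M$ has treewidth at most $n$, and a balanced decomposition is given.*

Case (i) includes all Minkowski matrices of half-bandwidth $n$. Case (ii) includes the finite length journal bearing problem of [11, Section 3.5], whatever the shape of the cavitation region. On an $n\times n$ grid, the direct methods considered in [11] store on the order of $n^3$ numbers. Algorithm A stores $O(n^2\log n)$.

## SECTION 4

## COMPUTATIONAL ASPECTS OF ALGORITHM A FOR WIDE PROBLEMS

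### 4.1. Finding the Leading Set from Random Linear Forms.

For a square grid or a full matrix, the factor $\tau^2$ in Theorem 2 is large. We reduce it by postponing updates and performing them together. This requires a way of finding the leading set which does not use the numbers $\eta_t$. We use the standard hashing and digit-testing constructions of [7] and [10], and include the short proof.

Let $\ell=\lceil\log_2(N+1)\rceil$, and let $\kappa<2N$ be a power of two. To construct a *$\kappa$-table*, give each index $i$ a random sign $\epsilon_i$ and place it in one of $18\kappa\ell$ buckets. All choices are uniform and independent.

The table has one linear form for each bucket, each of the $\ell$ binary positions, and each digit $0$ or $1$. This form is $\sum\epsilon_iy_i$, taken over the indices in that bucket which have that digit in that position. Each bucket *nominates* a number by choosing, in every position, the digit whose form has the larger absolute value. Ties go to $0$, and numbers outside $\{1,\dots,N\}$ are ignored.

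Before the algorithm starts, we draw $5\ell$ independent tables for each $\kappa$. The *$\kappa$-test* proceeds as follows.

1. Read the $O(\kappa\ell^3)$ forms of these tables, and read $y_j$ for each nominee.
2. List the distinct nominees in the order of Section 2.3.
3. Seek the first $i\le\kappa$ satisfying (3), with $T_i$ computed as $\|y\|^2$ minus the squares of the first $i$ listed entries. If there is one, return those $i$ indices.

**Proposition 2.** *Fix $(q,M)$, with $N$ larger than an absolute constant. With probability at least $1/2$, the following holds for every round of Algorithm A and every $\kappa$. The $\kappa$-test returns a set if and only if $\kappa$ is at least the size $k$ of the leading set, and in that case it returns the leading set.*

*Proof.* Call $j$ *$\kappa$-prominent* if $y_j\ne0$ and there is a set $J'$ with

$$|J'|\le\kappa,\qquad\sum_{i\notin J'}y_i^2\le2\kappa y_j^2 .$$

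Consider such an index and one table. The probability that another member of $J'$ shares its bucket is at most $1/18$.

For a fixed binary position, the indices outside $J'\cup\{j\}$ make two contributions, one to each form of that bucket. Their second moments add up to at most $y_j^2/(9\ell)$. By Chebyshev's inequality, the probability that any of the $2\ell$ contributions reaches $|y_j|/2$ in absolute value is at most $4/9$.

If neither event occurs, the bucket nominates $j$. Thus one table nominates $j$ with probability at least $1/2$, and all $5\ell$ tables miss it with probability at most $N^{-5}$.

Algorithm A is deterministic, so its vectors $y$ do not depend on the tables. By Theorem 1, there are $O(N^2\log^2N)$ combinations of a round, a value of $\kappa$ and an index. Hence, with probability at least $1/2$, every prominent index is always nominated. Assume that this is so.

If $\kappa\ge k$, all members of the leading set are $\kappa$-prominent, and the test returns that set.

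Conversely, suppose that the test returns $i$ indices, the last of absolute value $u$. Then $u>0$, for otherwise an earlier entry would have satisfied (3). Taking $J'$ to be the returned set shows that every $j$ with $|y_j|\ge u$ is $\kappa$-prominent, and so is listed. The first $i$ listed indices are therefore the first $i$ in the true order, and $i=k$. ∎

We apply the tests for $\kappa=1,2,4,\dots$ until one returns a set. On the event of Proposition 2, this takes $O(k\ell^3)$ readings.

Call a *request* either the change in (10) caused by one inspection, or the reading of one entry of $x$, of $\|y\|^2$, or of one linear form. By Theorem 1, the whole run consists of $\tilde O(N)$ requests and $\tilde O(N)$ other operations, apart from initialization.

If a run finds no set or exceeds its operation bound, we restart with new tables. The expected number of runs is at most two. By Proposition 1, an answer is correct even when the tables have failed.

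### 4.2. Full Matrices.

We use the following theorem of van den Brand, Nanongkai and Saranurak [4]. *For a matrix of order $N'$ which remains nonsingular, after $O((N')^{2.376})$ preliminary operations one can change an entry of the matrix, or read an entry of its inverse, in $O((N')^{1.407})$ operations.*

**Theorem 4.** *For every Minkowski matrix $M$ and every $q$, the exact solution of $(q,M)$ can be found in an expected $O(N^{2.41})$ operations.*

*Proof.* Step 0 takes $O(N^{2.376})$ operations [5], [9]. For each linear form in the tables, append to (10) one new unknown and the equation which defines it. The resulting matrices $A$ and $H$ have order $O(N\log^3N)$.

The solution of $H(x,\lambda)=(0,e_0)$ is a column of $H^{-1}$. It contains $x$, and by (11) it also contains

$$\lambda_0=-e_0^TA^{-T}\Pi A^{-1}e_0=-\|y\|^2. \tag{13}$$

Thus every reading is given by an entry of $H^{-1}$.

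An inspection changes $O(1)$ entries of $H$. The matrix $H$ stays nonsingular as long as each of its two copies of $A$ does. Changes in the equation for $y_j$ are harmless, since $y_j$ keeps the coefficient one.

For a pivot, we pass from $z_j=0$ to $w_j=0$ through the equation $w_j+z_j=0$. The intermediate system is nonsingular: it reduces to a system with determinant $\det M_{S'S'}+\det M_{SS}>0$, where $S'=S\cup\{j\}$.

The cited theorem therefore serves all the requests in $\tilde O(N^{2.407})$ operations. ∎

### 4.3. Grid Matrices.

Let $2<\mu\le3$ be such that matrices of order $p$ can be multiplied, and hence inverted [5], in $O(p^\mu)$ operations. We may take $\mu=2.376$ [9]. The next proof combines nested dissection with delayed updating of the kind used by Sankowski [23].

**Theorem 5.** *For every Minkowski grid matrix $M$ and every $q$, the exact solution of $(q,M)$ can be found in an expected*

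$$\tilde O\big(N^{3/2+1/(5-\mu)}\big)$$

*operations. With $\mu=2.376$ this is $O(N^{1.89})$.*

*Proof.* Put $\rho=N^{1/(5-\mu)}$, so that $N^{1/3}\le\rho\le N^{1/2}$. We use only the tables with $\kappa<2N^{1/6}$. If none of their tests returns a set, we compute all of $x$ and find the leading set by sorting. On the event of Proposition 2, such a round has $k>N^{1/6}$. By Theorem 1 there are only $\tilde O(N^{5/6})$ such rounds.

Let $H$ be as in Section 3.2. Use the dissection (12), with one extra node above the root for the index $0$. Divide the requests into *epochs* of length $\lceil\rho\rceil$. Let $H_0$ be the matrix at the start of an epoch, and let $G=H_0^{-1}$.

*Part 1. Preparation of an epoch.* Write $\sigma_d=\sqrt{N/2^d}$. The factorization of $H_0$ costs

$$O\Big(\sum_d2^d\sigma_d^\mu\Big)=\tilde O(N^{\mu/2}),$$

and the same bound covers Step 0. Afterwards a system with matrix $H_0$ can be solved in $\tilde O(N)$ operations. Let $\Phi$ be the matrix of the $\tilde O(N^{1/6})$ linear forms, regarded as acting on $(x,\lambda)$. We compute $\Phi G$ in $\tilde O(N^{7/6})$ operations.

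Write the factorization as $H_0=\mathcal L\mathcal D\mathcal L^T$, where $\mathcal D$ is block diagonal with blocks $F_{CC}$. Then $G=WV^T$, with $V=\mathcal L^{-T}$ and $W=V\mathcal D^{-1}$. At each node, the rows of these matrices satisfy

$$V_{C\,\cdot}=\mathrm{Id}_{C\,\cdot}-F_{CC}^{-1}F_{CB}V_{B\,\cdot},\qquad W_{C\,\cdot}=(\mathcal D^{-1})_{C\,\cdot}-F_{CC}^{-1}F_{CB}W_{B\,\cdot}. \tag{14}$$

By induction, a row belonging to $C_t$ is supported on the sets $C_u$ with $u$ equal to or above $t$. By (12), it has $O(\sqrt N)$ nonzero entries.

Working downward, we compute the rows (14) at all depths with $\sigma_d\ge\rho$. The cost at one such depth is

$$O\big(2^d\,(\sqrt N/\sigma_d)\,\sigma_d^\mu\big)=O(N^{3/2}\rho^{\mu-3})=O(\rho^2\sqrt N).$$

Both $N^{\mu/2}$ and $N^{7/6}$ are at most $\rho^2\sqrt N$. The whole preparation therefore costs $\tilde O(\rho^2\sqrt N)$.

Any other row of $V$ or $W$ can now be found in $O(\rho\sqrt N)$ operations. To do so, substitute (14) repeatedly along the path upward from its node, until only stored rows remain. This takes $O(\tau_u^2)$ operations at each node $u$, or $O(\rho^2)$ in all. The result is an explicit vector plus a combination of $O(\rho)$ stored rows.

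*Part 2. Requests within an epoch.* Let $R$ be the set of coordinates owned by $0$ or by an index named so far in the epoch. Then $|R|=O(\rho)$, and $H-H_0$ vanishes outside a block $Y$ on $R\times R$. We maintain $G_{RR}$ and the inverse of $\mathrm{Id}+YG_{RR}$. This inverse exists because the determinant is $\det H/\det H_0$.

When a new index is named, we compute its rows of $V$ and $W$ and keep them. The new entries of $G_{RR}$ are $O(\rho)$ inner products of such rows, and cost $O(\rho\sqrt N)$. The matrix $\mathrm{Id}+YG_{RR}$ is then bordered by $O(1)$ rows and columns. An inspection changes it by a matrix of rank at most four. In either case its inverse is updated in $O(\rho^2)$ operations.

The vector $g=(0,e_0)$ is supported on $R$. Direct substitution shows that

$$H^{-1}g=G_{\cdot R}\,\theta,\qquad\text{where}\quad\theta=(\mathrm{Id}+YG_{RR})^{-1}g_R .$$

In view of (13), each reading is given by an entry of $G_{RR}\theta$ or of $(\Phi G)_{\cdot R}\theta$. Thus each request costs $O(\rho\sqrt N)$. The whole of $x$ is obtained, when needed, by solving one system with matrix $H_0$.

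*Part 3. The total.* There are $\tilde O(N)$ requests and $\tilde O(N/\rho)$ epochs. Together they cost $\tilde O(N^{3/2}\rho)$. The rounds which compute all of $x$ cost $\tilde O(N^{11/6})$ in all, which is within the same bound. ∎

### 4.4. Limitations.

All the bounds above concern exact arithmetic. We have not analyzed rounding errors, the constants in Theorem 1 are large, and we report no computational experience. Theorems 4 and 5 depend on fast matrix multiplication and are mainly of theoretical interest.

On a square grid, Theorem 3 matches band elimination up to logarithmic factors, and Theorem 5 improves its exponent. Neither reaches the $O(N^{3/2})$ operations with which nested dissection solves a linear system. Whether the complementarity problem can be solved exactly at nearly that cost, independently of the data, remains open.
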